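# Anomalous equation of state of the infinite-range Ising spin glass with correlated disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimori introduced an Ising spin glass with correlated disorder in which temperature chaos confines ferromagnetism to the Nishimori line. We ask how the surrounding region responds to a uniform field. We treat the infinite-range model with Gaussian weight when the inverse temperature $\beta$ and the disorder parameter $\beta_p$ both exceed the critical value 1. We prove that a small magnetization $m$ costs the free energy $(K+o(1))|m|^7$ per spin, with $K\ge0$ given explicitly by the Parisi solution. The susceptibility is therefore infinite throughout this region. Whenever $K>0$, the equation of state in a weak field $h$ is $m\sim(h/7K)^{1/6}$. We prove that $K>0$ for all distinct $\beta,\beta_p$ sufficiently close to 1, and leave positivity for every distinct pair open. The same argument proves the seventh-power law of temperature chaos predicted by Rizzo and Crisanti for the Sherrington-Kirkpatrick model near its critical point, including the coefficient $12/35$. The proofs use Lopatto's recent theorem on full replica symmetry breaking and, for the upper bound on $m(h)$, a recent bound on Glauber dynamics.

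## I. INTRODUCTION

A spin glass with independent, symmetrically distributed bonds cannot distinguish a uniform field from a field of random sign, because a gauge transformation turns one into the other. Its magnetization is therefore at most linear in a weak field. This restriction disappears when the bond distribution is not gauge invariant, even if the statistics of frustration are unchanged.

Nishimori [1] introduced a correlated bond distribution of this kind, controlled by a parameter $\beta_p$. Its magnetization at inverse temperature $\beta$ is distributed as the overlap of two replicas of the symmetric model at $\beta$ and $\beta_p$. Under temperature chaos, the ferromagnetic phase shrinks to the Nishimori line (NL) $\beta=\beta_p$, and the rest of the low-temperature region is classified as a spin glass. Later work has addressed random fields [2], reentrance [3], and the interpretation of the distribution [4]. To our knowledge, the response to a uniform field has not been examined.

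That response depends on how strong temperature chaos is. Chaos was proved for generic mixed models by Panchenko [5] and for the Sherrington-Kirkpatrick (SK) model by Aronow and Lopatto [6]. These theorems say that the overlap tends to zero, and we know of no rigorous determination of the free-energy cost of a small nonzero overlap in the SK model. In replica expansions near the critical point, Rizzo [7] found no cost at low orders. Rizzo and Crisanti [8] then found the cost $\frac{12}{35}(\Delta T)^2|q|^7$ for overlap $q$ and temperature difference $\Delta T$. In their problem both replicas adjust to the constraint. In the correlated model one replica is frozen into the bonds, so the relevant quantity is a Franz-Parisi potential [9] whose reference configuration lies in the spin glass phase.

In this paper we determine both costs to seventh order for the infinite-range Gaussian model with $\beta,\beta_p>1$. We deduce that $m\propto h^{1/6}$ in a weak field whenever the coefficient is nonzero, which we verify off the NL near the multicritical point. The mechanism is a rescaling that makes the Parisi solutions at any two temperatures agree to high order near the origin. It uses the homogeneity of the Hamiltonian, which also underlies the absence of chaos in pure spherical models [10]. One bound comes from a variant of the Guerra-Talagrand interpolation [11,12] with a fractional power. The matching bound comes from a two-output version of Montanari's algorithm [13] and the generalized Thouless-Anderson-Palmer (TAP) free energy [14].

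Section II defines the model and proves the results. Section III discusses them, and the Appendix contains three supporting calculations.

## II. MODEL AND ITS ANALYSIS

### A. Problem definition

The Hamiltonian is $H=-U_\tau(S)$, where
$$
U_\tau(S)=\frac1{\sqrt N}\sum_{k<l}\tau_{kl}S_kS_l\qquad(S_k=\pm1).\tag{1}
$$
With $Z_\tau(\beta)=\sum_Se^{\beta U_\tau(S)}$ and $\mathbf 1$ the all-up state, the bond distribution of Ref. [1] is
$$
P(d\tau)=2^N\,\frac{e^{\beta_pU_\tau(\mathbf 1)}}{Z_\tau(\beta_p)}\prod_{k<l}\frac{e^{-\tau_{kl}^2/2}}{\sqrt{2\pi}}\,d\tau_{kl}.\tag{2}
$$
We write $\langle\cdots\rangle_\beta$ and $[\cdots]_{\beta_p}$ for the thermal and configurational averages. For vectors in $\mathbb R^N$ we put $\mathbf x\cdot\mathbf y=N^{-1}\sum_kx_ky_k$, so that the magnetization is $\hat m=\mathbf 1\cdot S$. Throughout, $\beta_1=\beta_p$ and $\beta_2=\beta$ are fixed numbers larger than 1, and $i,j\in\{1,2\}$ label these two temperatures.

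We need two known properties of $P$. Let $J_{kl}$ be independent standard Gaussian bonds, let $U=U_J$, and let $G_i$ be the Gibbs measure of this SK model at $\beta_i$. If $\sigma$ is drawn from $G_1$, then $\tau_{kl}=J_{kl}\sigma_k\sigma_l$ has the law $P$, as a gauge transformation shows. This is the procedure of Oshima, Arai and Hukushima, described in Ref. [4]. Given $(J,\sigma)$, the thermal law of $\hat m$ is that of $\sigma\cdot S$ with $S$ drawn from $G_2$.

Second, $\ln Z_\tau$ is convex in $\tau$, so $P$ has a log-concave density with respect to the standard Gaussian measure (see Ref. [15] and the work cited there). Hence every $L$-Lipschitz function $X(\tau)$ satisfies [16]
$$
P\big(X>[X]_{\beta_p}+t\big)\le e^{-t^2/2L^2}.\tag{3}
$$

### B. The Parisi solution near the origin

For $\beta>1$, let $\alpha(q)$ be the distribution function of the Parisi measure, and let $\Phi$ solve
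$$
\partial_q\Phi+\frac{\beta^2}2\big(\Phi_{xx}+\alpha\Phi_x^2\big)=0,\qquad\Phi(1,x)=\ln2\cosh x.\tag{4}
$$
The function $\alpha$ is the unique minimizer of $\Phi(0,0)-\frac{\beta^2}2\int_0^1q\alpha\,dq$, and the minimum is $F(\beta)=\lim N^{-1}\mathbb E\ln Z_J(\beta)$ [12,17]. The solution is even in $x$, its $x$-derivatives are bounded, and $\Phi_{xx}>0$.

Lopatto [18, Theorems 1.1 and 1.2, Lemma 6.2] proved that the Parisi measure has support $[0,q_\beta]$. It consists of a density that is smooth on this closed interval and an atom of mass larger than $\sqrt2-1$ at $q_\beta$. Let $dX=\beta^2\alpha\Phi_x\,dq+\beta\,dW$ with $X_0=0$, where $W$ is a Brownian motion. Then $\Phi_x(q,X_q)$ is a martingale, and for $0\le q<q_\beta$,
$$
\mathbb E\Phi_x^2=q,\qquad\beta^2\,\mathbb E\Phi_{xx}^2=1,\qquad\alpha(q)=\frac{\mathbb E\Phi_{xxx}^2}{2\,\mathbb E\Phi_{xx}^3}.\tag{5}
$$

Put $c_n=\partial_x^n\Phi(0,0)$, so that $c_2=1/\beta$, and define
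$$
a=-\frac{\beta^3c_4}2,\qquad b=\frac{c_2c_6}{6c_4^2},\qquad A=\frac\beta a.\tag{6}
$$
We have $a>0$, as is also known from Ref. [19] and the work cited there. Indeed, $v=-\Phi_{xxx}$ solves
$$
\partial_qv+\frac{\beta^2}2(v_{xx}+2\alpha\Phi_xv_x+6\alpha\Phi_{xx}v)=0.
$$
It vanishes at $x=0$ and is positive for $x>0$ at $q=q_\beta$, where $\Phi=\ln\cosh x+\text{const}$. The maximum principle and Hopf's lemma give $v_x(0,0)>0$.

We now rescale by
$$
\phi(s,y)=\frac1A\,\Phi\Big(\frac sa,\frac{\beta y}{\sqrt a}\Big),\qquad\gamma(s)=A\,\alpha\Big(\frac sa\Big).
$$
With primes denoting $\partial_y$, Eq. (4) and the diffusion become
$$
\partial_s\phi+\tfrac12\big(\phi''+\gamma\phi'^2\big)=0,\qquad dY=\gamma\phi'\,ds+dW,\tag{7}
$$
and Eq. (5) becomes
$$
\mathbb E\phi'^2=s,\qquad\mathbb E\phi''^2=1,\qquad\gamma=\frac{\mathbb E\phi'''^2}{2\,\mathbb E\phi''^3}.\tag{8}
$$
The purpose of the rescaling is that
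$$
\phi(0,y)-\phi(0,0)=\frac{y^2}2-\frac{y^4}{12}+\frac{b\,y^6}{30}+O(y^8),
$$
so the temperature first enters at sixth order.

Give $y$ weight one and $s$ weight two. Write $O_n$ for a function bounded by a constant times $(|y|+\sqrt s)^n$ for small $s$ and all $y$. Since $\gamma$ is smooth near zero, Taylor's theorem gives
$$
\phi'=y+O_3,\qquad\phi''=1+O_2,\qquad\phi'''=-2y+O_3.
$$
As $\gamma=O(s)$, we have $Y_s=W_s+O(s^{5/2})$ in every $L^p$. Equation (8) then yields $\gamma=2s+O(s^2)$.

Now compare the two temperatures, and put
$$
\eta=\phi_1-\phi_2,\qquad\Delta=b_1-b_2.
$$
Both systems have $\gamma\phi'^2=2sy^2+O_6$. The Taylor terms of $\eta$ up to weight six therefore solve the backward heat equation, and are fixed by their values at $s=0$. Thus
$$
\eta'=\tfrac15\Delta\,\mathrm{He}_5+O_7,\quad\eta''=\Delta\,\mathrm{He}_4+O_6,\quad\eta'''=4\Delta\,\mathrm{He}_3+O_5.\tag{9}
$$
Here $\mathrm{He}_n(s,y)$ is the monic Hermite polynomial for variance $s$, with $\mathbb E\,\mathrm{He}_n(s,W_s)^2=n!\,s^n$.

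In the last formula of Eq. (8), replacing $Y_s$ by $W_s$ changes the numerator by $O(s^3)$. The two numerators thus differ by $-16\Delta\,\mathbb E[W_s\mathrm{He}_3]+O(s^3)=O(s^3)$. Each is $O(s)$, and the denominators differ by $O(s^2)$. Hence
$$
\gamma_1-\gamma_2=O(s^3).\tag{10}
$$

### C. Free energy at fixed magnetization

#### 1. Definitions and the main formula

In units of the temperature, the cost per spin of the magnetization $m$ is
$$
V_{N,\varepsilon}(m)=-\frac1N\Big[\ln\big\langle\mathbb 1\{|\hat m-m|<\varepsilon\}\big\rangle_\beta\Big]_{\beta_p}.\tag{11}
$$
The quantity studied in Ref. [8] is
$$
I_{N,\varepsilon}(m)=-\frac1N\,\mathbb E\ln\,(G_1\otimes G_2)\big(|\sigma\cdot S-m|<\varepsilon\big).\tag{12}
$$
We write $V(m)$ and $I(m)$ for the result of taking either the upper or the lower limit in $N$ and then letting $\varepsilon\to0$. Every statement below holds for both choices.

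*For all $\beta,\beta_p>1$, as $m\to0$,*
$$
V(m)=\big(K+o(1)\big)|m|^7,\qquad K=\frac{24}{35}\,A_2\,(a_1a_2)^{7/2}\,(b_1-b_2)^2,\tag{13}
$$
$$
I(m)=\Big(\frac{A_1}{A_1+A_2}\,K+o(1)\Big)|m|^7.\tag{14}
$$

These are our main formulas. The Appendix shows that $a_i\to1$ and
$$
b_1-b_2=(\beta-\beta_p)\big(1+o(1)\big)\qquad(\beta,\beta_p\downarrow1),\tag{15}
$$
uniformly in the pair. Hence $K>0$ for all distinct $\beta,\beta_p$ in some interval $(1,\beta_*)$. In the same limit the coefficient in Eq. (14) is asymptotic to $\frac{12}{35}(\beta-\beta_p)^2$, the value of Rizzo and Crisanti.

We now prove Eqs. (13) and (14). By spin reversal we may take $m>0$.

#### 2. Lower bound on the cost

Fix $0<\nu\le1$ and define
$$
\Lambda_\nu=\frac1N\,\mathbb E\ln\sum_\sigma G_1(\sigma)\,G_2\big(|\sigma\cdot S-m|<\varepsilon\big)^\nu.
$$
Then $I_{N,\varepsilon}=-\Lambda_1$, and Jensen's inequality gives $V_{N,\varepsilon}\ge-\Lambda_\nu/\nu$. Put
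$$
u=\sqrt{a_1a_2}\,m,\quad\bar A=A_1+\nu A_2,\quad w_1=\frac{A_1}{\bar A},\quad w_2=\frac{\nu A_2}{\bar A},
$$
and let $\bar\phi=\sum_iw_i\phi_i$, $\bar\gamma=\sum_iw_i\gamma_i$ and $\alpha_0=\bar\gamma/\bar A$. Since $\gamma_1/\gamma_2\to1$ at the origin, small $m$ satisfies
$$
\alpha_0(u)<\alpha_1(u/a_1),\qquad\nu\alpha_0(u)<\alpha_2(u/a_2).\tag{16}
$$

Temporarily replace $\alpha_0$ on $[0,u]$, and $\alpha_i$ on $[u/a_i,1]$, by increasing step functions with values in $(0,1)$ that preserve Eq. (16). Take a Ruelle cascade for $\alpha_0$, with leaves $\rho$ and unnormalized weights $v_\rho$. To each $\rho$ attach two independent cascades, for $\alpha_1$ and $\alpha_2$, with leaf sets $\mathcal T_1(\rho),\mathcal T_2(\rho)$ and unnormalized weights $v_\ell$.

For $\ell\in\mathcal T_i(\rho)$ and $\ell'\in\mathcal T_j(\rho')$, define $Q(\ell,\ell')$ as follows. If they belong to the same attached cascade, $Q$ is their branching level in $[u/a_i,1]$, with $Q(\ell,\ell)=1$. Otherwise $Q=s/\sqrt{a_ia_j}$, where $s\in[0,u]$ is the branching level of $\rho$ and $\rho'$, and $s=u$ if $\rho=\rho'$.

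Sums of independent Gaussian variables along the branches give fields $z_1(\ell),\dots,z_N(\ell)$ with covariance $Q$ and a field $g(\ell)$ with covariance $Q^2/2$, all independent. Add to $U$ an independent Gaussian constant so that its covariance is exactly $N(\sigma\cdot\sigma')^2/2$. Set
$$
U_t(\sigma,\ell)=\sqrt t\,\big(U(\sigma)+\sqrt N\,g(\ell)\big)+\sqrt{1-t}\,\sum_kz_k(\ell)\sigma_k,
$$
$$
\varphi(t)=\frac1N\,\mathbb E\ln\sum_{\rho,\ \ell\in\mathcal T_1(\rho),\ \sigma}v_\rho v_\ell\,e^{\beta_1U_t(\sigma,\ell)}\Bigg(\sum_{\substack{\ell'\in\mathcal T_2(\rho)\\ S:\,|\sigma\cdot S-m|<\varepsilon}}v_{\ell'}\,e^{\beta_2U_t(S,\ell')}\Bigg)^{\!\nu}.
$$

The $t$-derivative of the covariance of $U_t$ is $N\mathcal D/2$, where $\mathcal D=(\sigma\cdot\sigma'-Q(\ell,\ell'))^2$ vanishes on the diagonal. Let $o=(\sigma,\ell)$ denote an outer index and $\langle\cdots\rangle$ its Gibbs average. Let $\pi_o$ be the probability measure defined by the inner sum, and put $\Pi=\langle\beta_1\delta_o+\nu\beta_2\pi_o\rangle$. Extending $\mathcal D$ bilinearly to measures, Gaussian integration by parts gives
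$$
4\varphi'=\mathbb E\Big[2\nu\beta_1\beta_2\langle\mathcal D(\delta_o,\pi_o)\rangle-\nu(1-\nu)\beta_2^2\langle\mathcal D(\pi_o,\pi_o)\rangle-\mathcal D(\Pi,\Pi)\Big].
$$
In the first term $Q=m$, so $\mathcal D\le\varepsilon^2$. The other two terms are nonpositive, the second because $\nu\le1$. Thus $\varphi(1)\le\varphi(0)+O(\varepsilon^2)$.

To evaluate the endpoints we use the invariance of cascades [20, Chap. 2]. If $X_\ell$ is a function of independent marks along the branch to $\ell$, then $\sum v_\ell e^{X_\ell}$ has the law of $e^{X_*}\sum v_\ell$, where $X_*$ results from the Parisi recursion. Apply this first to the attached cascades. Their total weights $\Omega_1,\Omega_2$ leave independent factors $\Omega_1\Omega_2^\nu$ at the leaves $\rho$. By Eq. (16) these factors have a finite moment of order $\alpha_0(u)$. They therefore only rescale the first cascade, and add the same constant to $\varphi(0)$ and $\varphi(1)$. We omit this constant.

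At $t=0$, dropping the constraint on $S$ gives
$$
\varphi(0)\le\bar A\,\psi(0,0),
$$
where $\psi$ solves the equation in (7) with coefficient $\bar\gamma$ and with $\psi(u,\cdot)=\bar\phi(u,\cdot)$. At $t=1$ the spins and the cascades factorize. With $\nu_1=1$ and $\nu_2=\nu$,
$$
\varphi(1)=\Lambda_\nu+\sum_i\nu_i\Big(\frac{\mathbb E\ln Z_J(\beta_i)}N+\frac{\beta_i^2}2\int_{u/a_i}^1q\alpha_i\,dq\Big)+\frac{\bar A}2\int_0^us\bar\gamma\,ds.
$$
The step approximation can now be removed, because the Parisi recursion is continuous in the $L^1$ norm of its coefficient. The last term equals $\sum_i\nu_i\frac{\beta_i^2}2\int_0^{u/a_i}q\alpha_i\,dq$. The Parisi formula therefore gives
$$
\limsup_N\Lambda_\nu\le-\bar A\,(\bar\phi-\psi)(0,0)+O(\varepsilon^2).\tag{17}
$$

By Eq. (7), $\partial_s\bar\phi+\frac12(\bar\phi''+\bar\gamma\bar\phi'^2)=-\frac12w_1w_2\mathcal R$, where
$$
\mathcal R=(w_2\gamma_1+w_1\gamma_2)\,\eta'^2+2(\gamma_1-\gamma_2)\,\bar\phi'\eta'.
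$$
Subtracting the equation for $\psi$ and applying Itô's formula, we obtain
$$
(\bar\phi-\psi)(0,0)=\frac{w_1w_2}2\int_0^u\mathbb E\,\mathcal R(s,\tilde Y_s)\,ds,
$$
where $d\tilde Y=\frac12\bar\gamma(\bar\phi'+\psi')\,ds+dW$ and $\tilde Y_0=0$. Both derivatives in the drift are bounded uniformly in $u$, so $\tilde Y_s=W_s+O(s^2)$. Equation (9) and the orthogonality of Hermite polynomials give
$$
\mathbb E\eta'^2=\tfrac{24}5\Delta^2s^5+O(s^6),\qquad\mathbb E\bar\phi'\eta'=O(s^4).
$$
With Eq. (10), $\mathbb E\mathcal R=\frac{48}5\Delta^2s^6+O(s^7)$. Equation (17) becomes
$$
\liminf_N\Big(-\frac{\Lambda_\nu}\nu\Big)\ge\frac{24}{35}\,\frac{A_1A_2}{A_1+\nu A_2}\,\Delta^2u^7-O(u^8)-O(\varepsilon^2).\tag{18}
$$
The choice $\nu=1$ proves the lower bound in Eq. (14). Letting $\varepsilon$, $m$ and $\nu$ tend to zero, in this order, proves the lower bound in Eq. (13).

#### 3. Two nearly parallel states

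For the opposite bound we run the two diffusions (7) with strongly correlated noises. Fix $\kappa>0$, and now put $u=(1+\kappa)\sqrt{a_1a_2}\,m$. On $0\le r\le1$, let $D$ solve the linear equation
$$
D'=\frac\Omega{4\lambda},\quad D(0)=0,\qquad\Omega=24\Delta^2r^4+\kappa+4rD,\quad\lambda=\frac{1+\kappa-r^2}2.
$$
Then $D'>0$, and differentiation shows that
$$
\frac{\Omega^2}{8D'}=\lambda\,(24\Delta^2r^4+\kappa)-(2\lambda^2D)'.
$$
Consequently,
$$
\int_0^1\frac{\Omega^2}{8D'}\,dr\le\frac{24}{35}\Delta^2+O(\kappa).\tag{19}
$$

For $0\le s\le u$, choose continuous unit vectors $e_1(s),e_2(s)$ in the plane at the angle
$$
\vartheta(s)=u\sqrt{D'(s/u)}.
$$
Let $B$ be a planar Brownian motion. Drive the diffusion $Y^i$ of system $i$ by $W^i=\int e_i^{\mathsf T}dB$, and put
$$
\chi_i(s)=\phi_i''(s,Y_s^i),\qquad M_s^i=\phi_i'(s,Y_s^i)=\int_0^s\chi_i\,dW^i.
$$
Each $W^i$ is a standard Brownian motion, so each system separately has exactly the law of Sec. II B.

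The difference $W_s^1-W_s^2$ has variance $u^3D(s/u)+O(u^5)$. Equation (9) and $\phi_2'''=-2y+O_3$ therefore give, in $L^2$,
$$
\chi_1-\chi_2=\Delta\,\mathrm{He}_4(s,W_s^1)-(W_s^1+W_s^2)(W_s^1-W_s^2)+O(u^3).
$$
The two leading terms are orthogonal, and the two factors of the second are independent. With $r=s/u$, we find for small $u$
$$
\omega(s):=\mathbb E(\chi_1-\chi_2)^2=u^4\big(24\Delta^2r^4+4rD\big)+O(u^5)\le u^4\,\Omega(r).\tag{20}
$$

Since $\mathbb E\chi_i^2=1$, the increments of $M^1$ and $M^2$ have the correlation
$$
\cos\theta:=(1-\omega/2)\cos\vartheta.
$$
From $\cos\vartheta-\cos\theta\ge(\theta-\vartheta)\sin\vartheta$ we get $0\le\theta-\vartheta\le\omega/2\vartheta$. In particular $\theta=O(u)$. For small $m$ there is therefore a time $u'\le u$ at which
$$
\mathbb EM_{u'}^1M_{u'}^2=\int_0^{u'}\cos\theta\,ds=\sqrt{a_1a_2}\,m.
$$

Take $p_1,p_2\ge0$ with $p_1+p_2=1$. Rotate each $e_i$ away from the other vector through the angle $p_i(\theta-\vartheta)$. The resulting unit vectors $\tilde e_1,\tilde e_2$ make the angle $\theta$.

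Appendix 1 constructs from the bonds two vectors $\mathbf m^1,\mathbf m^2\in[-1,1]^N$ with the following properties, to any prescribed accuracy and with probability tending to one. Their joint empirical law is that of $(M_{u'}^1/\sqrt{a_1},\,M_{u'}^2/\sqrt{a_2})$, so that $\mathbf m^1\cdot\mathbf m^2=m$, and
$$
\frac{\beta_i}NU(\mathbf m^i)=A_i\int_0^{u'}\mathbb E\chi_i\;e_i^{\mathsf T}\tilde e_i\,ds.\tag{21}
$$
Let $C_i$ be the amount by which this falls short of $A_i\int_0^{u'}\mathbb E\chi_i\,ds$. Since $0<\mathbb E\chi_i\le1$, Eqs. (19) and (20) give
$$
C_i\le A_ip_i^2\int_0^u\frac{\omega^2}{8\vartheta^2}\,ds\le A_ip_i^2\Big(\frac{24}{35}\Delta^2+O(\kappa)\Big)u^7.\tag{22}
$$

#### 4. Upper bound on the cost

We convert these vectors into sets of spin configurations. For $\mathbf m\in[-1,1]^N$ with empirical law $\mu$ and $q=\mathbf m\cdot\mathbf m$, let $\mathcal B(\mathbf m)$ be the set of $n$-tuples of configurations such that
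$$
|\sigma^k\cdot\mathbf m-q|<\delta,\qquad|\sigma^k\cdot\sigma^l-q|<\delta\quad(k\ne l).
$$
Chen, Panchenko and Subag [14] proved the following. For every $t>0$, if $\delta$ is small and $n$ is large, then with probability tending to one, all $\mathbf m$ satisfy
$$
\frac1{nN}\ln G_i^{\otimes n}\big(\mathcal B(\mathbf m)\big)\ge\frac{\beta_i}NU(\mathbf m)+\mathrm{TAP}_i(\mu)-F(\beta_i)-t.\tag{23}
$$
The functional $\mathrm{TAP}_i$ is weakly continuous. Appendix 2 recalls its definition and shows that, at the law of $M_{u'}^i/\sqrt{a_i}$, it equals $F(\beta_i)-A_i\int_0^{u'}\mathbb E\chi_i\,ds$. We may thus assume that
$$
G_i^{\otimes n}\big(\mathcal B(\mathbf m^i)\big)\ge e^{-nN(C_i+2t)},\qquad|\mathbf m^1\cdot\mathbf m^2-m|<\varepsilon/3.\tag{24}
$$

For $\mathbf x\in[-1,1]^N$, define the slab
$$
\mathcal S_i(\mathbf x)=\{\sigma:|(\sigma-\mathbf m^i)\cdot\mathbf x|<\varepsilon/3\}.
$$
For a tuple in $\mathcal B(\mathbf m^i)$, the Gram matrix of the vectors $\sigma^k-\mathbf m^i$ has norm at most $4+3n\delta$. The fraction of its members outside any given slab is therefore at most $\iota=9(4/n+3\delta)/\varepsilon^2$. Hence
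$$
G_i^{\otimes n}(\mathcal B(\mathbf m^i))\le2^nG_i(\mathcal S_i(\mathbf x))^{(1-\iota)n}.
$$
Taking $\iota$ small, we obtain for large $N$ and all $\mathbf x$
$$
G_i\big(\mathcal S_i(\mathbf x)\big)\ge e^{-N(C_i+3t)}.\tag{25}
$$

If $S\in\mathcal S_2(\mathbf m^1)$ and $\sigma\in\mathcal S_1(S)$, then $|\sigma\cdot S-m|<\varepsilon$. By Eq. (25), such pairs have weight at least $e^{-N(C_1+C_2+6t)}$. Gaussian concentration transfers this bound to the expectation in Eq. (12), and gives $I(m)\le C_1+C_2$. Choose $p_1=A_2/(A_1+A_2)$ in Eq. (22), and let $m\to0$ and then $\kappa\to0$. This completes the proof of Eq. (14).

For Eq. (13), choose $p_1=0$, so that $C_1=0$. We must pass from the constructed state $\mathbf m^1$ to a typical reference configuration. The quantity
$$
X(\sigma)=\frac1N\ln G_2\big(|\sigma\cdot S-m|<\varepsilon\big)
$$
is a function of $\tau_{kl}=J_{kl}\sigma_k\sigma_l$, with mean $-V_{N,\varepsilon}$ and Lipschitz constant $\beta\sqrt{2/N}$. Fix $t'>0$, and call $\sigma$ *regular* if $X(\sigma)\le-V_{N,\varepsilon}+t'$. By Eq. (3) and Markov's inequality, with probability tending to one,
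$$
G_1(\sigma\text{ is not regular})\le e^{-cN},\qquad c=t'^2/8\beta^2.\tag{26}
$$

Take $t<c/4$ and $\iota<1/2$. Tuples in which at least half of the members are not regular have weight at most $2^ne^{-cnN/2}$. By Eq. (24), some tuple in $\mathcal B(\mathbf m^1)$ has a regular majority. For every $S\in\mathcal S_2(\mathbf m^1)$, one of these regular members lies in $\mathcal S_1(S)$. Therefore
$$
e^{-N(C_2+3t)}\le G_2\big(\mathcal S_2(\mathbf m^1)\big)\le n\,e^{-N(V_{N,\varepsilon}-t')}.
$$
Thus $V(m)\le C_2$, and Eq. (22) with $p_2=1$ completes the proof of Eq. (13).

### D. Equation of state

Add $h\sum_kS_k$ to the exponent of the Boltzmann factor, keeping the bond distribution (2). The averaged magnetization is the derivative of the convex function
$$
f_N(h)=\frac1N\big[\ln\langle e^{Nh\hat m}\rangle_\beta\big]_{\beta_p}.
$$
Let $m(h)$ be the upper or lower limit of $f_N'(h)$ as $N\to\infty$.

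*Let $\beta,\beta_p>1$. If $K>0$, then*
$$
m(h)=\big(1+o(1)\big)\Big(\frac h{7K}\Big)^{1/6}\qquad(h\downarrow0).\tag{27}
$$
*If $K=0$, then $m(h)/h^{1/6}\to\infty$. In both cases $m(h)/h\to\infty$.*

Restricting the thermal sum to a window around $m$ gives $\liminf f_N(h)\ge hm-(K+o(1))m^7$. When $K=0$, the assertion follows by optimizing over $m$ and using $f_N'(h)\ge f_N(h)/h$.

When $K>0$ we must also exclude large magnetizations. Here, and only here, we use a theorem from the preprint [21]. It concerns heat-bath dynamics of the zero-field SK model at any fixed inverse temperature above 1, with update rate one per site. With probability tending to one over $J$ and a Gibbs sample $\sigma$, the dynamics started from $\sigma$ is within $1/4$ of equilibrium in total variation at a deterministic time $t_N=e^{o(N)}$.

Apply this at $\beta_p$. A stationary run up to time $t_N$ makes at most $2Nt_N$ updates and, by Eq. (26), meets only regular configurations, with probability tending to one. Let $\mathcal C$ be the set of configurations joined to $\sigma$ by a regular path of at most $2Nt_N$ single flips. It follows that $G_1(\mathcal C)>1/2$ with probability tending to one. Then $\mathcal C$ meets $-\mathcal C$. Regularity is invariant under spin reversal, so a regular path of length $e^{o(N)}$ joins $\sigma$ to $-\sigma$.

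Every $S$ with $\sigma\cdot S\ge m$ has overlap within $\varepsilon$ of $m$ with some point of this path. Consequently, with probability tending to one,
$$
\big\langle\mathbb 1\{\hat m\ge m\}\big\rangle_\beta\le e^{-N(V_{N,\varepsilon}(m)-t')+o(N)}.
$$
Given $0<K'<K$, Eq. (13) provides $m_0>0$ such that the right-hand side is at most $e^{-NK'm^7}$ for each $0<m\le m_0$, once $\varepsilon$ and $t'$ are small. Divide $[0,m_0]$ into finitely many short intervals. Since $N^{-1}\ln\langle e^{Nh\hat m}\rangle_\beta$ is bounded by $h$, we find
$$
\limsup_Nf_N(h)\le\max\Big\{\sup_{m\ge0}\,(hm-K'm^7),\ h-K'm_0^7\Big\}.
$$
The second entry is negative for small $h$. Both limits of $f_N(h)$ are therefore $(\frac67+o(1))\,h\,(h/7K)^{1/6}$. By convexity, $f_N'(h)$ lies between the difference quotients over $[(1-\kappa)h,h]$ and $[h,(1+\kappa)h]$. Letting $h\to0$ and then $\kappa\to0$ proves Eq. (27).

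## III. SUMMARY AND DISCUSSION

We have determined to seventh order the cost of a small magnetization in the infinite-range Gaussian spin glass with correlated disorder, for all $\beta,\beta_p>1$. The region surrounding the ferromagnetic line of Ref. [1] has an infinite susceptibility at every point, although its gauge-invariant properties in zero field are those of the SK model. Wherever $b(\beta)\ne b(\beta_p)$, it follows a critical isotherm with exponent $\delta=6$. Near the multicritical point this holds at every point off the NL, and $K\sim\frac{24}{35}(\beta-\beta_p)^2$.

The averaged distribution of the magnetization is symmetric under the exchange of $\beta$ and $\beta_p$ [1]. The amplitude for a typical sample instead obeys $K(\beta,\beta_p)/A(\beta)=K(\beta_p,\beta)/A(\beta_p)$. When these amplitudes are nonzero, their reciprocals add up to the reciprocal of the coefficient in Eq. (14). Section II C 3 shows why: the two replicas share the angle $\theta-\vartheta$ when both may adjust, while one takes all of it when the other is frozen.

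We have not proved that $b$ is injective on all of $(1,\infty)$. If $b(\beta)=b(\beta_p)$ for some distinct pair, the response there is even stronger than $h^{1/6}$. The limit $N\to\infty$ is taken first throughout, so the size of the zero-field magnetization at finite $N$ remains undetermined. Our arguments do not apply to finite-dimensional lattices.

## APPENDIX: SUPPORTING CALCULATIONS

### 1. Construction of the two vectors

Let $\mathbf J$ be the symmetric matrix with entries $J_{kl}/\sqrt N$. A Gaussian diagonal may be added, since its norm tends to zero. We use the state evolution theorem [13,22] in the following form. For Lipschitz maps $f_k:(\mathbb R^2)^{k+1}\to\mathbb R^2$, applied site by site, consider
$$
z^{k+1}=\mathbf Jf_k(z^0,\dots,z^k)-\sum_{l=1}^kB_{kl}\,f_{l-1}(z^0,\dots,z^{l-1}),
$$
where $z^0$ has independent standard Gaussian entries. The joint empirical law of finitely many iterates converges in probability, in quadratic Wasserstein distance, to that of centered Gaussian vectors $Z_0,Z_1,\dots$. Here $Z_0$ is independent of the others, $\mathbb EZ_{k+1}Z_{l+1}^{\mathsf T}=\mathbb Ef_kf_l^{\mathsf T}$, and $B_{kl}=\mathbb E\,\partial f_k/\partial Z_l$.

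Divide $[0,u']$ at points $s_k$ with mesh $\delta$, and put $\xi_k=(B_{s_{k+1}}-B_{s_k})/\sqrt\delta$. Let $Y_k^i$ be the Euler approximation to $Y_{s_k}^i$, a Lipschitz function of $\xi_0,\dots,\xi_{k-1}$. Define
$$
f_k^i=\sqrt\delta\;\phi_i''(s_k,Y_k^i)\;e_i(s_k)^{\mathsf T}\hat\xi_k,
$$
where $\hat\xi_k$ is $\xi_k$ with its coordinates clipped to $[-1/\delta,1/\delta]$. These are Lipschitz martingale differences, and $\sum_kf_k^i\to M_{u'}^i$ in $L^2$ as $\delta\to0$.

Let $L(s)$ be the nonsingular matrix with rows $\tilde e_1^{\mathsf T},\tilde e_2^{\mathsf T}$, and put $\Sigma_k=\mathbb Ef_kf_k^{\mathsf T}$. By the definition of $\theta$, $\Sigma_k/\delta-L(s_k)L(s_k)^{\mathsf T}\to0$ uniformly. We can thus choose invertible $L_k$ with $L_kL_k^{\mathsf T}=\Sigma_k$ and $L_k/\sqrt\delta-L(s_k)\to0$ uniformly.

Regard $f_k$ as a function of $Z_0=\xi_0$ and $Z_l=L_{l-1}\xi_l$. Because the $f_k$ are orthogonal, these are exactly the Gaussian vectors prescribed by state evolution. Moreover, $B_{kl}=0$ for $l<k$, and integration by parts gives $B_{kk}\Sigma_{k-1}=\mathbb Ef_kZ_k^{\mathsf T}$.

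Put $\mathbf M^i=\sum_kf_k^i(z^0,\dots,z^k)$. Substituting $\mathbf Jf_k$ from the iteration, we find as $N\to\infty$
$$
\frac{U(\mathbf M^i)}N=\frac12\,\mathbf M^i\cdot\mathbf J\mathbf M^i\ \longrightarrow\ \frac12\sum_{k\ge1}\Big(\mathbb Ef_k^iZ_k^i+(B_{kk}\Sigma_{k-1})_{ii}\Big)=\sum_{k\ge1}\mathbb Ef_k^iZ_k^i.
$$
As $\delta\to0$, this tends to $\int_0^{u'}\mathbb E\chi_i\,e_i^{\mathsf T}\tilde e_i\,ds$.

Finally, let $\mathbf m^i$ be $\mathbf M^i/\sqrt{a_i}$ clipped to $[-1,1]^N$. Since $|M_{u'}^i|\le\sqrt{a_i}$, clipping moves the vector by an amount that vanishes with $\delta$. The norm of $\mathbf J$ is bounded with probability tending to one, so Eq. (21) follows.

### 2. The TAP correction

We drop the index $i$. For a law $\mu$ on $[-1,1]$ with second moment $q$, Ref. [14] defines $\mathrm{TAP}(\mu)=\inf_\zeta\mathrm{TAP}(\mu,\zeta)$, where
$$
\mathrm{TAP}(\mu,\zeta)=\int\inf_x\big(\Phi^\zeta(q,x)-yx\big)\,\mu(dy)-\frac{\beta^2}2\int_q^1r\zeta(r)\,dr.
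$$
Here $\zeta$ ranges over distribution functions on $[0,1]$, and $\Phi^\zeta$ solves Eq. (4) with $\zeta$ in place of $\alpha$.

Let $q<q_\beta$, let $\mathcal M_r=\Phi_x(r,X_r)$, and let $\mu$ be the law of $\mathcal M_q$. Apply Itô's formula to $\Phi^\zeta$ along the process $x+\beta^2\int_q^r\zeta\mathcal M+\beta(W_r-W_q)$. Use $\mathcal M\Phi_x^\zeta-\frac12(\Phi_x^\zeta)^2\le\frac12\mathcal M^2$, and also $\ln2\cosh z\ge\mathcal M_1z+\mathsf s(\mathcal M_1)$, where $\mathsf s(y)$ is the entropy of a spin with mean $y$. This gives, for every $x$,
$$
\Phi^\zeta(q,x)-\mathcal M_qx\ge\mathbb E\Big[\mathsf s(\mathcal M_1)+\beta\mathcal M_1(W_1-W_q)+\frac{\beta^2}2\int_q^1\zeta\mathcal M_r^2\,dr\ \Big|\ X_q\Big],
$$
with equality for $\zeta=\alpha$ and $x=X_q$. Therefore
$$
\mathrm{TAP}(\mu,\zeta)-\mathrm{TAP}(\mu,\alpha)\ge\frac{\beta^2}2\int_q^1(\zeta-\alpha)(\mathbb E\mathcal M_r^2-r)\,dr.
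$$
By Eq. (5), the integral may be extended to $[0,1]$. It is then the directional derivative of the Parisi functional at its minimizer, and is nonnegative. Thus $\alpha$ attains the infimum.

Itô's formula and Eq. (5) also give
$$
\mathbb E\Phi(q,X_q)=\Phi(0,0)+\frac{\beta^2}2\int_0^qr\alpha\,dr,\qquad\mathbb E\mathcal M_qX_q=\beta^2\int_0^q\big(r\alpha+\mathbb E\Phi_{xx}\big)\,dr.
$$
Hence $\mathrm{TAP}(\mu)=F(\beta)-\beta^2\int_0^q\mathbb E\Phi_{xx}\,dr$. With $q=u'/a$, this is the value used in Sec. II C 4.

### 3. The limit $\beta\downarrow1$

By uniqueness of the minimizer, the Parisi measure converges to $\delta_0$ as $\beta\downarrow1$. Its atom at $q_\beta$ keeps a mass larger than $\sqrt2-1$, so $T:=\beta^2q_\beta\to0$.

For $0\le r<1$, put $\hat\alpha(r)=\alpha(q_\beta r)$, and let $\Theta(r,x)$ be $\Phi(q_\beta r,x)$ minus a constant. Equations (4) and (5) read
$$
\partial_r\Theta+\frac T2\big(\Theta_{xx}+\hat\alpha\Theta_x^2\big)=0,\quad\Theta(1,x)=\ln\cosh x,\quad\hat\alpha=\frac{\mathbb E\Theta_{xxx}^2}{2\,\mathbb E\Theta_{xx}^3}.\tag{A1}
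$$
The expectations refer to the diffusion started at zero with generator $T(\frac12\partial_x^2+\hat\alpha\Theta_x\partial_x)$. These equations also hold at $\beta=1$, with $T=0$ and $\hat\alpha=0$.

Compare two temperatures, marking the second by a tilde, and put
$$
\varrho=|T-\tilde T|+\|T\hat\alpha-\tilde T\tilde{\hat\alpha}\|_\infty.
$$
The difference $\Theta-\tilde\Theta$ solves a linear backward equation with zero terminal value. Its coefficients have uniformly bounded $x$-derivatives, and every $x$-derivative of its source is $O(\varrho)$. Differentiating repeatedly and applying the maximum principle shows that every $x$-derivative of $\Theta-\tilde\Theta$ is $O(\varrho)$.

The same comparison for the backward Kolmogorov equations shows that the expectations in Eq. (A1) differ by $O(\varrho)$. The denominator is close to 2 for small $T$. Hence
$$
\|\hat\alpha-\tilde{\hat\alpha}\|_\infty\le C\big(|T-\tilde T|+T\|\hat\alpha-\tilde{\hat\alpha}\|_\infty\big).
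$$
For small $T$, it follows that $\hat\alpha$ and all $x$-derivatives of $\Theta$ are Lipschitz in $T$.

Let $\ell_n$ be the $n$th derivative of $\ln\cosh$ at zero, so that $(\ell_2,\ell_4,\ell_6,\ell_8)=(1,-2,16,-272)$. Integrating Eq. (A1) gives
$$
c_n=\ell_n+\frac T2\int_0^1\partial_x^n\big(\Theta_{xx}+\hat\alpha\Theta_x^2\big)(r,0)\,dr.
$$
The integral is Lipschitz in $T$ and equals $\ell_{n+2}$ at $T=0$. Therefore
$$
c_n-\tilde c_n=(T-\tilde T)\Big(\tfrac12\ell_{n+2}+O(T+\tilde T)\Big).
$$
Since $c_2=1/\beta$, the case $n=2$ gives $\beta-\tilde\beta=(T-\tilde T)(1+o(1))$. By Eq. (6), $a\to1$, $b\to2/3$, and
$$
b-\tilde b=\frac{T-\tilde T}3\Big(\frac{\ell_4}{\ell_2}+\frac{\ell_8}{\ell_6}-\frac{2\ell_6}{\ell_4}+o(1)\Big)=-(T-\tilde T)\big(1+o(1)\big).
$$
This proves Eq. (15).
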